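# Optimal Data-free Reparameterization of the Gibbs Sampler for the Volatility of a Diffusion from Dense and Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scalar diffusion with a random drift parameter and a constant volatility is observed with Gaussian noise of known variance at $J$ regularly spread times of a fixed interval. Its path is completed by the Euler-Maruyama scheme. We ask how fast the Gibbs sampler for the volatility can be made by reparameterizing this path without using the data. The results hold as $J\to\infty$, for arbitrary Euler grids, exact conditional updates, a compactly supported prior, and a smooth Lipschitz drift with bounds uniform in its parameter. Four usual parameterizations have a spectral gap $O(J^{-1/2})$. An explicit linear filter, which does not depend on the drift, has a spectral gap converging to $1/\sqrt2$. No data-free reparameterization does asymptotically better, even a non-linear or randomized one, provided that the set of paths reachable in one update has size $\exp\{o(J^{1/4})\}$. This limit follows from an autocorrelation bound in which the order $J^{1/4}$ is sharp.

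**Key-words:** Bayesian estimation, Brownian bridge, Data augmentation, Diffusion process, Euler-Maruyama approximation, Gibbs algorithm, Measurement noise, Spectral gap

## 1 Introduction

Drug concentrations and asset prices are often modeled by diffusion processes and recorded with measurement errors. The likelihood of such data is rarely explicit. A standard Bayesian approach imputes the path on a fine grid, then updates the path and the parameters in turn (Elerian *et al.*, 2001; Eraker, 2001). The volatility is the delicate parameter, because a finely imputed path almost determines it.

Several changes of variables remove this difficulty. For exact observations, Roberts and Stramer (2001) rescale the bridges between the measurement times. For noisy observations and random drift parameters, Donnet and Samson (2005, Section 4) divide the whole path by the volatility. Golightly and Wilkinson (2008) condition on the driving Brownian motion. Since noisy data fix no point of the path, there is a very large freedom of choice. This raises two questions: which reparameterization gives the fastest sampler, and how fast is that sampler?

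Earlier optimizations are carried out within a given family. Meng and van Dyk (1997) tune a working parameter of the EM algorithm. Papaspiliopoulos *et al.* (2007) describe partial non-centering, which decouples a Gaussian location parameter perfectly from the missing data. Tan (2017) optimizes a power of the scale and a recentering for the EM algorithm in a Gaussian autoregression with noise.

Other works analyze given samplers. Agapiou *et al.* (2014) show how the centered and non-centered samplers degenerate in Gaussian inverse problems. Ascolani and Zanella (2024) derive mixing bounds for hierarchical models from Bernstein-von Mises theorems. For diffusions, Ascolani *et al.* (2024) and Gao *et al.* (2026) compare Metropolis-within-Gibbs algorithms with the exact Gibbs sampler. To our knowledge, no speed limit valid for general reparameterizations has been published. Nor do we know of a spectral gap bound for the volatility of a noisy non-linear diffusion that is uniform in both the grid and the number of observations.

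Our objective is to obtain both results for dense observations, with matching constants. We consider *data-free* reparameterizations, which rewrite the model without using the observed values, as that of Donnet and Samson does. Under the assumptions of Section 2 and a weak restriction on the size of the reparameterization, the best limiting spectral gap is $1/\sqrt2$, whatever the drift, the noise level and the grid. The obstruction is a weighted sum of squared residuals, which every such update of the volatility leaves almost unchanged.

Section 2 describes the model. Section 3 treats the usual parameterizations, and Section 4 the filtered one. Section 5 establishes its optimality. Section 6 considers a pharmacokinetic example and Section 7 is a discussion. The proofs are given in the appendices.

## 2 Data and Model

### 2.1 Incomplete data model

Let $0=t_0<\dots<t_J=T$. Let $0=\tau_0<\dots<\tau_N=T$ be any grid containing these times, with $t_j=\tau_{n_j}$, $h_n=\tau_n-\tau_{n-1}$ and $h=\max h_n$. We use the approximate model of Donnet and Samson (2005) with a known initial value, translated to $W_0=0$:

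$$
\left.\begin{aligned}
Y_j&=W_{n_j}+\varepsilon_j, &&1\le j\le J,\\
W_n&=W_{n-1}+h_nF(W_{n-1},\tau_{n-1},\Phi)+\gamma\sqrt{h_n}\,\xi_n, &&1\le n\le N.
\end{aligned}\right\}\quad(\mathcal M_h)
$$

The variables $\varepsilon_j\sim\mathcal N(0,\sigma^2)$, $\xi_n\sim\mathcal N(0,1)$ and $\Phi\sim\pi_\Phi$ are independent. The law $\pi_\Phi$ and the variance $\sigma^2>0$ are known. We write $\theta=\log\gamma$.

Assumption (**A1**): The drift $F(x,t,\phi)$ is measurable, of class $\mathcal C^1$ in $(x,t)$ and $\mathcal C^2$ in $x$. For a constant $L$ independent of $\phi$,
$$|F|+|\partial_tF|\le L(1+|x|),\qquad |\partial_xF|+|\partial_x^2F|\le L.$$

Assumption (**A2**): $t_j=\mathsf t(j/J)$, where $\mathsf t$ is a fixed $\mathcal C^1$ function on $[0,1]$ with $\mathsf t'>0$.

Assumption (**A3**): The prior of $\gamma$ is supported by $[\gamma_-,\gamma_+]\subset(0,\infty)$, where it has a continuous positive density. The data are generated with a value $\gamma_0\in(\gamma_-,\gamma_+)$.

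All limits are taken as $J\to\infty$, along an arbitrary sequence of grids.

### 2.2 Reparameterizations of the non-observed path

A *data-free reparameterization* consists of two objects:

- a pair $(X,\kappa)$ generated from $(\gamma,\Phi,W)$, possibly at random but independently of $\varepsilon$, where $X$ lies in a standard Borel space and $\kappa\in\{1,\dots,M\}$;
- a measurable map $\mathcal T$, continuous in $\gamma$, such that $W=\mathcal T(\gamma,\kappa,X)$.

Both may depend on $J$, on the grid, on the model and even on $\gamma_0$. An ordinary change of variables has $M=1$. Larger values allow a choice among $M$ candidate paths, in the spirit of ensemble methods (Neal, 2011).

One iteration of the Gibbs algorithm consists in:

1. drawing $X$ from its conditional law given $(\gamma,Y)$;
2. drawing $(\gamma,\kappa)$ from its conditional law given $(X,Y)$.

The successive values of $\gamma$ form a Markov chain with operator
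$$Pf=E\big[E[f(\gamma)\mid X,Y]\mid\gamma,Y\big].$$
This is a positive self-adjoint contraction of the posterior $L^2$ space. Its spectral gap, denoted $\mathrm{Gap}$, is one minus its norm on centered functions. The stationary lag-one autocorrelation $r$ of $\theta$ satisfies (Liu *et al.*, 1994)
$$r=\frac{\operatorname{Var}(E[\theta\mid X,Y]\mid Y)}{\operatorname{Var}(\theta\mid Y)},\qquad \mathrm{Gap}\le1-r.\tag{1}$$
Both $r$ and $\mathrm{Gap}$ are functions of the data.

### 2.3 Spectral coordinates

Let $Z=(W_{n_j})_{1\le j\le J}$ and $\Gamma=(t_i\wedge t_j)_{1\le i,j\le J}$. Let $\dot B$ be the path $W$ minus its linear interpolation at the times $t_j$, divided by $\gamma$.

Let $(e_k)$ be an orthonormal eigenbasis of $\Gamma/\sigma^2$, with eigenvalues $\mu_1\ge\dots\ge\mu_J$. Denote by $y,z,\eta$ the coordinates of $Y/\sigma$, $Z/\sigma$, $\varepsilon/\sigma$ in this basis, and put $s_k=\gamma^2\mu_k$. Then
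$$y_k=z_k+\eta_k,\qquad \eta_k\sim_{i.i.d.}\mathcal N(0,1).$$
When $F=0$, the $z_k\sim\mathcal N(0,s_k)$ are independent, and $\dot B$ is independent of $z$ with a law free of $\gamma$. The number of coordinates in which the signal exceeds the noise is of order
$$\lambda=\frac{\gamma_0}{\sigma}\sum_{j=1}^J\sqrt{t_j-t_{j-1}}\asymp\sqrt J.$$

## 3 Bayesian estimation with the usual parameterizations

We consider the *centered* choice $X=(\Phi,W)$, the *pinned* choice $X=(\Phi,Z,\dot B)$ adapted from Roberts and Stramer, the *scaled* choice $X=(\Phi,W/\gamma)$ of Donnet and Samson, and the *innovation* choice $X=(\Phi,\xi)$.

**Theorem 1** *Let (**A1-A3**) hold. For each of these four choices, $\mathrm{Gap}=O_P(J^{-1/2})$. For the pinned and scaled choices this order is exact: $1/\mathrm{Gap}=O_P(J^{1/2})$.*

Theorem 1 is proved in Appendix B. Scaling thus protects the sampler against a refinement of the grid, but not against an increase in the number of measurements. The data locate $\gamma$ within $J^{-1/4}$ (Gloter and Jacod, 2001), whereas each of these complete data sets locates it within $J^{-1/2}$.

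## 4 A filtered reparameterization of the model $\mathcal M_h$

### 4.1 Construction

To motivate the construction, take $F=0$ and suppose that $\partial_\theta z_k=az_k$ when $X$ is held fixed. The $k$-th coordinate of the complete data then carries the information $2(1-a)^2+a^2s_k$ about $\theta$. The pinned choice is $a=0$ and the scaled choice is $a=1$. The minimum is reached at $a=2/(2+s_k)$. Integrating in $\theta$ gives
$$z_k=c_kx_k,\qquad c_k=\sqrt{s_k/(2+s_k)}.\tag{2}$$
In the original coordinates, this is the *filtered* reparameterization
$$X^*=(\Phi,\dot Z,\dot B),\qquad \dot Z=\Big(I+\frac{2\sigma^2}{\gamma^2}\,\Gamma^{-1}\Big)^{1/2}Z.$$
It does not involve $F$, and it reduces to the pinned choice when $\sigma=0$.

Step 1 of the algorithm is unchanged: one draws $(\Phi,W)$ given $(\gamma,Y)$ and then computes $X^*$. Step 2 is one-dimensional. Its density is proportional to the product of the prior, the complete likelihood of $\mathcal M_h$ at the path reconstructed from $(\gamma,X^*)$, and the Jacobian $\gamma^{N-J}\prod_kc_k$.

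### 4.2 Convergence of the Gibbs algorithm

**Theorem 2** *Let (**A1-A3**) hold. For the filtered reparameterization, in probability,*
$$\mathrm{Gap}\longrightarrow\frac1{\sqrt2},\qquad r\longrightarrow\rho:=1-\frac1{\sqrt2}.$$

Theorem 2 is proved in Appendix C. The transition operator converges in norm, after rescaling, to that of a Gaussian autoregression with coefficient $\rho$. The result therefore covers the whole support of the prior, including values of $\gamma$ far from the posterior mode.

## 5 Limit on the speed of data-free reparameterizations

Given $X$, the possible values of $z$ lie on a set $\mathcal K(X)$ made of $M$ curves indexed by $\gamma\in[\gamma_-,\gamma_+]$. We call *size* of the reparameterization the variable
$$\Lambda=M+\text{total length of these curves}.$$

Assumption (**A4**): For every $\delta>0$, $\ \sup_\gamma\mathbb P_\gamma(\log\Lambda>\delta J^{1/4})\to0$.

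This holds whenever $\sup_\gamma E_\gamma\Lambda$ grows at most polynomially in $J$, and in particular for the five choices above. It requires neither linearity nor invertibility, and $X$ need not have a density.

**Theorem 3** *Let (**A1-A3**) hold. Every sequence of data-free reparameterizations satisfying (**A4**) has*
$$r\ge\rho-o_P(1),\qquad \mathrm{Gap}\le\frac1{\sqrt2}+o_P(1).$$

The filtered reparameterization is therefore asymptotically optimal in this class. The next result shows that the order $J^{1/4}$ in (**A4**) cannot be increased in the bound on $r$.

**Theorem 4** *Let (**A1-A3**) hold and let $(\log M)/J^{1/4}\to\infty$. There exist data-free reparameterizations with $M$ candidates such that $\sup_\gamma E_\gamma\Lambda\le MJ^{O(1)}$ and $r\to0$ in probability.*

Theorems 3 and 4 are proved in Appendices D and E.

***Remark* 1** *The restriction to data-free reparameterizations is also necessary. Replace $x_k$ in (2) by $(1+1/s_k)^{1/2}\{z_k-s_ky_k/(1+s_k)\}$, which uses the data. When $F=0$, its law given $(\gamma,y)$ is free of $\gamma$. The proof of Theorem 2 then applies with an independent limiting pair, and gives $\mathrm{Gap}\to1$ under (**A1-A3**).*

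## 6 Theophyllin pharmacokinetic example

Donnet and Samson (2005) use the drift
$$F(x,t,\phi)=\frac{Dose\cdot K_aK_e}{Cl}\,e^{-K_at}-K_ex.$$
It satisfies (**A1**) once the Gaussian law of the log-parameters is truncated to a compact set.

Take their simulation values $\gamma_0^2=0.2$, $\sigma^2=0.1$ and $T=12$ hours, with equidistant times. Then $\lambda=\sqrt{24J}$, and the filter passes from centering to scaling at $s_k=2$, that is at $k\approx1.1\sqrt J$. With one measurement per minute, this occurs near the 30th of the 720 frequencies. The $e_k$ are discrete sines, so one application of the filter costs $O(N+J\log J)$ operations. Their actual design has nine measurements per subject and is too sparse for our limit theorems.

## 7 Discussion

For dense noisy data, the usual parameterizations have a relaxation time of order at least $\sqrt J$. A linear filter reduces it to $\sqrt2$ in the limit. To improve on this constant, one must either use the observed values or violate (**A4**). The volatility thus differs from a Gaussian location parameter, for which a data-free linear change of variables gives independent draws.

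These results concern one trajectory, a known noise variance and exact conditional updates. They do not measure the cost of simulating the path given $(\gamma,Y)$, a step common to all the algorithms compared here. Metropolis versions of this step, state-dependent volatilities and priors reaching $\gamma=0$ are not covered.

## References

Agapiou, S., Bardsley, J. M., Papaspiliopoulos, O. and Stuart, A. M. (2014). Analysis of the Gibbs sampler for hierarchical inverse problems. *SIAM/ASA J. Uncertain. Quantif.* **2**, 511–544.

Ascolani, F., Roberts, G. O. and Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* **52**, 869–894.

Donnet, S. and Samson, A. (2005). Parametric estimation for diffusion processes from discrete-time and noisy observations. Research Report 5809, INRIA.

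Elerian, O., Chib, S. and Shephard, N. (2001). Likelihood inference for discretely observed nonlinear diffusions. *Econometrica* **69**, 959–993.

Eraker, B. (2001). MCMC analysis of diffusion models with application to finance. *J. Bus. Econ. Statist.* **19**, 177–191.

Gao, M., Roberts, G. O. and Wang, A. Q. (2026). Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* **5**, 225–242.

Golightly, A. and Wilkinson, D. J. (2008). Bayesian inference for nonlinear multivariate diffusion models observed with error. *Comput. Statist. Data Anal.* **52**, 1674–1693.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.* **309**, 557–580.

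Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

Lovász, L. (1999). Hit-and-run mixes fast. *Math. Program.* **86**, 443–461.

Meng, X.-L. and van Dyk, D. (1997). The EM algorithm: an old folk-song sung to a fast new tune. *J. Roy. Statist. Soc. Ser. B* **59**, 511–567.

Neal, R. M. (2011). MCMC using ensembles of states for problems with fast and slow variables such as Gaussian process regression. arXiv:1101.0387.

Papaspiliopoulos, O., Roberts, G. O. and Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* **22**, 59–73.

Roberts, G. O. and Stramer, O. (2001). On inference for partially observed nonlinear diffusion models using the Metropolis-Hastings algorithm. *Biometrika* **88**, 603–621.

Tan, L. S. L. (2017). Efficient data augmentation techniques for Gaussian state space models. arXiv:1712.08887.

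Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* **21**, 163–179.

## A Preliminary lemmas

The constants $c,C>0$ do not depend on $J$, the grid, $\gamma$ or $\phi$. A superscript $0$ refers to the model with $F=0$. We put
$$u=\sqrt\lambda\,(\theta-\theta_0),\qquad s_{0k}=\gamma_0^2\mu_k,\qquad m_k=\min(1,\mu_k),\qquad \iota=\frac1{\sqrt2}-\frac12.$$

Let $v_n=(W_n-W_{n-1})/\sqrt{h_n}$. The linear map $R:v\mapsto Z$ satisfies $RR^\top=\Gamma$. Hence $z_k=\sqrt{\mu_k}\,v\cdot f_k$ for orthonormal vectors $f_1,\dots,f_J$ of $\mathbb R^N$. By Gronwall's lemma,
$$v=\gamma\xi+b,\qquad |b|\le C(1+\xi^*),\qquad \xi^*=\max_n\Big|\sum_{i\le n}\sqrt{h_i}\,\xi_i\Big|,\tag{3}$$
where $b_n=\sqrt{h_n}F(W_{n-1},\tau_{n-1},\Phi)$. All moments of $\xi^*$ are bounded.

The Kullback divergence of the model from its driftless version is at most $E|b|^2/2\gamma^2=O(1)$. By contiguity, every $O_P$ or $o_P$ statement about a function of $Y$ that holds when $F=0$ also holds in $\mathcal M_h$.

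**Lemma 1** *We have $cJ/k^2\le\mu_k\le CJ/k^2$, so that $\sum m_k\asymp\lambda$. If $\psi$ is continuous and $|\psi(s)|\le C\min(1,s)$, then*
$$\frac1\lambda\sum_k\psi(s_{0k})\longrightarrow\frac1\pi\int_0^\infty\psi(t^{-2})\,dt.$$
*For $\psi(s)=2s^2/(1+s)^2$ the limit is $1/2$. For $\psi(s)=2s/(2+s)$ it is $1/\sqrt2$. For their difference $2s/\{(1+s)^2(2+s)\}$ it is $\iota$.*

*Proof:* The $1/\mu_k$ are the eigenvalues of the form $\sigma^2\sum_j(a_j-a_{j-1})^2/(t_j-t_{j-1})$, with $a_0=0$. For a constant spacing $D$ they equal
$$4\sigma^2D^{-1}\sin^2\frac{(2k-1)\pi}{4J+2}.$$
The first claim follows from (**A2**) and the min-max principle.

Split the indices into $p$ nearly equal blocks and impose $a_j=0$ at their ends. This changes the eigenvalue counting function by at most $p$. A block of $l$ steps with constant spacing $D$ has eigenvalues $4\sigma^2D^{-1}\sin^2(k\pi/2l)$, $1\le k<l$. Bound the spacing on each block by its extreme values, and let $J\to\infty$, then $p\to\infty$. This gives $\#\{k:s_{0k}>t^{-2}\}/\lambda\to t/\pi$ for every $t>0$. Hence $s_{0,\lceil\lambda t/\pi\rceil}\to t^{-2}$, and dominated convergence concludes. □

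The following function of the residuals is used in the proofs of Theorems 2 and 3:
$$S(\eta)=\frac1{\sqrt\lambda}\sum_k\frac{E^0[\eta_k^2\mid\gamma_0,y]-\eta_k^2}{2+s_{0k}}.\tag{4}$$

**Lemma 2** *Let $F=0$, and let $\ell(u)$ and $\ell_*(u)$ be the log-likelihoods of $y$ and of $(x,y)$, with $x$ defined by (2).*

1. *There is $\Delta=\Delta(y)=O_P(1)$ such that, under $\gamma_0$ and uniformly for bounded $u$,*
$$\ell(u)-\ell(0)=u\Delta-\frac{u^2}4+o_P(1),$$
$$\ell_*(u)-\ell_*(0)=u(\Delta+S_*)-\frac{u^2}{2\sqrt2}+o_P(1),$$
*where $S_*$ is (4) evaluated at $\eta_k=y_k-c_k(\gamma_0)x_k$.*
2. *Uniformly on the support of the prior, $\operatorname{sign}(u)\,\ell'(u)\le-c|u|+O_P(1)$.*
3. *The law of $S(\eta)$ given $(u,y)$ converges weakly to $\mathcal N(\iota u,\iota)$, in probability and uniformly for bounded $u$.*
4. *Given $y$, and uniformly on the support of the prior, the Fisher information of $x$ about $u$ is $O_P(1)$. Those of $z$ and of $z/\gamma$ are $O_P(J/\lambda)$.*

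The expansion of $\ell$ is the local asymptotic normality of Gloter and Jacod (2001).

*Proof:* The scores with respect to $\theta$ are
$$\sum_k\frac{s_k(y_k^2-1-s_k)}{(1+s_k)^2}\qquad\text{and}\qquad\sum_k\frac{y_k^2-(y_k-c_kx_k)^2-s_k}{2+s_k}.$$
Under $\gamma_0$, the summands are independent quadratic polynomials in Gaussian variables. They and their first three derivatives in $\theta$ have mean and variance $O(m_k)$, uniformly in $\theta$. By the inequality $\sup|g|\le|g(\theta_0)|+\int|g'|$, the centered scores and their first two derivatives are uniformly $O_P(\sqrt\lambda)$.

At $\theta_0$, the two Fisher informations are $\sum2s_{0k}^2/(1+s_{0k})^2$ and $\sum2s_{0k}/(2+s_{0k})$. The first score is the conditional mean of the second given $y$, so their difference is $\sqrt\lambda\,S_*$. Taylor's formula and Lemma 1 give part 1.

The mean of the first score under $\gamma_0$ is $(\gamma_0^2/\gamma^2-1)\sum s_k^2/(1+s_k)^2$, and this sum is at least $c\lambda$. This gives part 2.

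Given $(\gamma,y)$, the coordinates are independent, with
$$z_k\sim\mathcal N\Big(\frac{s_ky_k}{1+s_k},\frac{s_k}{1+s_k}\Big),\qquad\eta_k=y_k-z_k.\tag{5}$$
Therefore, conditionally,
$$\operatorname{Var}(\eta_k^2)=\frac{4s_ky_k^2}{(1+s_k)^3}+\frac{2s_k^2}{(1+s_k)^2},\qquad
-\partial_\theta E\eta_k^2=\frac{4s_ky_k^2}{(1+s_k)^3}-\frac{2s_k}{(1+s_k)^2}.$$
In the resulting sums for the variance and mean of $S$, and for bounded $u$, we may replace $s_k$ by $s_{0k}$ and $y_k^2$ by $1+s_{0k}$ with an error $o_P(1)$. By Lemma 1, the variance tends to $\iota$ and the mean to $\iota u$. The fourth central moments of the summands in (4) add up to $O_P(\lambda)=o_P(\lambda^2)$. Lyapunov's theorem gives part 3.

By (5), the conditional information of $x$ about $\theta$ is
$$\sum_k\frac1{(2+s_k)^2}\Big\{\frac{4s_ky_k^2}{(1+s_k)^3}+\frac{2s_k^2}{(1+s_k)^2}\Big\}\le C\sum_km_k\Big(1+\frac{y_k^2}{1+s_{0k}}\Big)=O_P(\lambda).$$
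For $z$ and $z/\gamma$, the conditional means and variances have bounded logarithmic derivatives in $\theta$. The information is thus at most $C(J+|y|^2)=O_P(J)$. Dividing by $\lambda$ gives part 4. □

The next lemma removes the drift, even for values of $\gamma$ which are far from $\gamma_0$. Let $q(Y;\gamma)$ denote the likelihood.

**Lemma 3** *There is a positive function $\bar G(\gamma,\phi)$, depending on $Y$, such that $\log\bar G$ and $\partial_\theta\log\bar G$ are $O_P(1)$ uniformly in $(\gamma,\phi)$, with the following properties. Uniformly in $\gamma$,*
$$q(Y;\gamma)=(1+o_P(1))\,q^0(Y;\gamma)\int\bar G\,d\pi_\Phi,$$
$$\big\|\mathcal L(\Phi,W\mid\gamma,Y)-\nu_\gamma\otimes\mathcal L^0(W\mid\gamma,Y)\big\|_{TV}=o_P(1),$$
*where $\nu_\gamma$ is the probability proportional to $\bar G(\gamma,\cdot)\pi_\Phi$.*

*Proof:* Given $(\gamma,\phi)$, the density of the path with respect to the driftless path is
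$$G=\exp\{\gamma^{-2}(b\cdot v-|b|^2/2)\}.$$
By Bayes' formula it suffices to show that
$$\sup_{\gamma,\phi}E^0\big[\,|G/\bar G-1|\mid\gamma,Y\big]=o_P(1).\tag{6}$$
We may assume that $Y$ is generated with $F=0$.

(a) Put $\Psi(x,t)=\int_0^xF(a,t,\phi)\,da$. Taylor's formula and summation by parts give
$$\gamma^2\log G=A(W)-\frac12\sum_nh_n\,\partial_xF(\tilde W_n,\tau_{n-1},\phi)\,v_n^2,\tag{7}$$
where $\tilde W_n$ lies between $W_{n-1}$ and $W_n$, and
$$A(w)=\Psi(w_N,T)-\sum_n\int_{\tau_{n-1}}^{\tau_n}\partial_t\Psi(w_n,t)\,dt-\frac12\sum_nh_nF(w_{n-1},\tau_{n-1},\phi)^2.$$
Write $\|w\|^2=w_N^2+\sum h_n(w_{n-1}^2+w_n^2)$ and $[v]^2=\sum h_nv_n^2$. By (**A1**),
$$\begin{aligned}
|\log G|&\le C(1+\|W\|^2+[v]^2),\\
|A(w)-A(w')|&\le C(1+\|w\|+\|w'\|)\,\|w-w'\|.
\end{aligned}\tag{8}$$

(b) Under $\mathcal L^0(\cdot\mid\gamma,Y)$, the vector $v$ is Gaussian with mean and covariance
$$\bar v_\gamma=\sum_k\frac{s_ky_k}{(1+s_k)\sqrt{\mu_k}}f_k,\qquad
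\Sigma=\gamma^2I-\gamma^2\sum_k\frac{s_k}{1+s_k}f_kf_k^\top.$$
Let $\bar w_\gamma$ be the corresponding mean path and $\bar w=\bar w_{\gamma_0}$. Jensen's inequality gives $\|\bar w\|=O_P(1)$.

The average of the $\lceil\sqrt J\rceil$ nearest observations estimates $W_n$ with mean square error $O(J^{-1/2})$. Hence $E^0[\|W-\bar w_\gamma\|^2\mid\gamma,Y]=O(J^{-1/2})$. Under the law of $Y$, the vector $\partial_\theta\bar v_\gamma$ is centered with covariance at most $C\Sigma$. Thus $E\|\partial_\theta\bar w_\gamma\|^2=O(J^{-1/2})$, and $\sup_\gamma\|\bar w_\gamma-\bar w\|=o_P(1)$.

Moreover, $\sup_\gamma|\bar v_\gamma|^2=O_P(\lambda)$ and $\operatorname{tr}(\gamma^2I-\Sigma)=O(\lambda)$. Add to $v-\bar v_\gamma$ an independent $\mathcal N(0,\gamma^2I-\Sigma)$ vector, and call the sum $\gamma\zeta$. Then $\zeta$ is standard Gaussian. Since $h\le C/J$, we have, uniformly in $\gamma$,
$$E^0\big[\|W-\bar w\|^2+[v-\gamma\zeta]^2\mid\gamma,Y\big]=o_P(1).\tag{9}$$

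(c) Define
$$\log\bar G=\gamma^{-2}A(\bar w)-\frac12\sum_nh_n\,\partial_xF(\bar w_n,\tau_{n-1},\phi).$$
It has the stated bounds. In (7), replace successively $A(W)$ by $A(\bar w)$, $v_n^2$ by $\gamma^2\zeta_n^2$, $\tilde W_n$ by $\bar w_n$, and $\zeta_n^2$ by $1$.

The first three errors tend to zero in conditional $L^1$, by (8), (9), the Cauchy-Schwarz inequality and the bound
$$\sum_nh_n(\tilde W_n-\bar w_n)^2\le2\|W-\bar w\|^2+2h[v]^2.$$
The last error is centered with variance $O(h)$. Thus $\log(G/\bar G)\to0$ in conditional $L^1$, uniformly in $(\gamma,\phi)$.

(d) The Gaussian quadratic form $\|W-\bar w_\gamma\|^2+[v-\bar v_\gamma]^2$ has a bounded mean and a largest eigenvalue $O(J^{-1/2})$. Each of its exponential moments is therefore bounded for large $J$. By (8), $E^0[(G/\bar G)^2\mid\gamma,Y]=O_P(1)$ uniformly. Together with (c), this proves (6). □

**Lemma 4** *Let $p_J$ be the posterior density of $u$ in $\mathcal M_h$.*

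1. *The difference between $p_J$ and the $\mathcal N(2\Delta,2)$ density tends to zero locally uniformly, in probability.*
2. *There are $K_0,C_0=O_P(1)$ such that, on the support,*
$$p_J(u')\le C_0\,p_J(u)\,e^{-c(u'^2-u^2)}\quad\text{if }K_0\le u\le u'\text{ or }u'\le u\le-K_0.$$
3. *For $\psi_J\ge0$,*
$$\int\psi_J(u,Y)\,p_J(u)\,du=O_P\Big(\int E_u\psi_J(u,Y)\,du\Big).$$
*If $\psi_J\le1$ and $\sup_uE_u\psi_J\to0$, the left side tends to zero in probability.*

*Proof:* Parts 1 and 2 follow from Lemma 2 (parts 1 and 2), Lemma 3 and (**A3**). For part 3, use
$$p_J(u)\le C\,p_J(0)\,q(Y;\gamma)/q(Y;\gamma_0),\qquad p_J(0)=O_P(1),$$
and take the expectation of $\psi_J$ times the likelihood ratio. For the last assertion, first restrict $u$ to a large compact set. □

For every $\epsilon>0$, there are sets of data of probability at least $1-\epsilon$ on which the above $O_P$ and $o_P$ terms are deterministic $O$ and $o$ terms. We may therefore argue along a fixed sequence of such data, with constants depending on $\epsilon$. Passing to a subsequence, we may assume that $\Delta$ converges, and we keep the letter $\Delta$ for its limit. By Lemma 4, all posterior moments of $u$ then converge.

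## B Proof of Theorem 1

**1. Estimation from the complete data.** In each case we construct $\hat\gamma(X,Y)\in[\gamma_-,\gamma_+]$ with $\sup_\gamma E_\gamma(\hat\gamma-\gamma)^2\le C/J$. Write $|a|_k^2=\sum_{i\le k}(a\cdot f_i)^2$.

For the centered and pinned choices, $|v|_J$ is a function of $X$. By (3), the projection of $|v|_J/\sqrt J$ on $[\gamma_-,\gamma_+]$ is suitable.

For the other two choices, $|\partial_\gamma v-a|\le\beta$ at fixed $X$, where $a$ and $\beta$ are functions of $X$. For the scaled choice, take $a=v/\gamma$ and $\beta=0$. For the innovation choice, take $a=\xi$ and $\beta=C\xi^*$, by Gronwall's lemma.

Let $k$ be the first index such that $|a|_k\ge1+\beta$, with $k=\infty$ if there is none. By (3), for $j\le J$,
$$\mathbb P_\gamma(k>j)\le\mathbb P\{|\xi|_j\le C(1+\xi^*)\}\le Cj^{-3}.$$
If $k\le J$, consider the statistic
$$\sum_{i\le k}\frac{a\cdot f_i}{|a|_k}\,\frac{y_i}{\sqrt{\mu_i}}.$$
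Given $X$, it is a known function of $\gamma$ with derivative at least one, plus a centered Gaussian error of variance at most $1/\mu_k\le Ck^2/J$. Let $\hat\gamma$ be the point where this function is closest to the statistic. If $k=\infty$, put $\hat\gamma=\gamma_-$. The mean square error is $O(1/J)$.

**2. Upper bound.** Let $\hat u$ correspond to $\hat\gamma$, and let $f(u)=(1-|u|)_+$. By the Lipschitz property for $|u|\le2$ and Chebyshev's inequality otherwise,
$$E_u\{f(u)-f(\hat u)\}^2\le\frac{C\lambda}{J(1+u^2)}.$$
Lemma 4 (part 3) gives
$$\langle f,(I-P)f\rangle=E[\operatorname{Var}(f\mid X,Y)\mid Y]=O_P(\lambda/J).$$
The posterior variance of $f$ is bounded away from zero in probability. Hence $\mathrm{Gap}=O_P(J^{-1/2})$.

**3. Lower bound.** We follow the conductance argument of Lovász (1999). For the pinned and scaled choices, Lemma 2 (part 4) and Lemma 3 give
$$\|P(u,\cdot)-P(u',\cdot)\|_{TV}\le\tfrac12\qquad\text{if }|u-u'|\le\delta:=c\sqrt{\lambda/J}.$$

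Let $\Pi$ be the posterior law of $u$ and $A$ a Borel set. Put
$$A_1=\{u\in A:P(u,A^c)<1/4\},\qquad A_2=\{u\notin A:P(u,A)<1/4\},$$
and let $A_3$ be the rest of the support. The sets $A_1$ and $A_2$ are at distance at least $\delta$. By Lemma 4, $\Pi(u<t)\Pi(u>t)\le Cp_J(t)$. Consequently,
$$\delta\,\Pi(A_1)\Pi(A_2)\le2\int_{A_3}\Pi(u<t)\Pi(u>t)\,dt\le C\,\Pi(A_3).$$
Either $\Pi(A_1)\Pi(A_2)\ge\Pi(A)\Pi(A^c)/4$, or $\Pi(A_3)\ge\Pi(A)\Pi(A^c)/2$. In both cases,
$$\int_AP(u,A^c)\,d\Pi\ge\Pi(A_3)/8\ge c\delta\,\Pi(A)\Pi(A^c).$$
For a reversible kernel, such an inequality for all $A$ implies a gap of at least $(c\delta)^2/8$ (Lawler and Sokal, 1988). □

## C Proof of Theorem 2

Write $P_J$ for the transition kernel. Let $Q_u$ be the law of $X^*$ given $(u,Y)$, and $Q_u^0$ the driftless conditional law of $x$. By Lemma 2 (part 4) and Lemma 3, uniformly on the support,
$$\|Q_u-Q_{u'}\|_{TV}\le C|u-u'|+o(1).\tag{10}$$
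Let $p$ be the $\mathcal N(2\Delta,2)$ density, and $P_\infty$ the Gaussian autoregression with invariant density $p$ and coefficient $\rho$.

**1. Two consecutive states.** By Lemmas 3 and 4, up to $o(1)$ in total variation, $(\Phi,\dot B)$ is independent of $(u,x)$, and $(u,x)$ has the law $p(u)\,du\,Q_u^0(dx)$. By Lemma 2,
$$\frac{dQ_u^0}{dQ_0^0}=\exp\{uS_*-\iota u^2/2+o(1)\}$$
in $Q_0^0$-probability, where $S_*$ converges in law to $\mathcal N(0,\iota)$.

Put $g_K=p(u)e^{uS_*-\iota u^2/2}\mathbf 1_{|S_*|\le K}$. By dominated convergence, the positive part of $g_K-p\,dQ_u^0/dQ_0^0$ tends to zero in $L^1(du\otimes Q_0^0)$. The mass of $g_K$ tends to one as $J\to\infty$ and then $K\to\infty$. So $g_K$ approximates the law of $(u,x)$ in total variation.

Under $g_K$, the law of $u$ given $x$ is $\mathcal N(\sqrt2(\Delta+S_*),\sqrt2)$. Two conditionally independent copies have a joint density which is a Gaussian mixture over $S_*$, and which converges pointwise. An error $\epsilon$ in total variation on the law of $(u,X^*)$ changes the law of these two copies by at most $3\epsilon$.

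By Scheffé's lemma, the stationary pair $(u,u')$ therefore converges in total variation to a Gaussian pair with variances $2$ and covariance $2-\sqrt2$. Since the moments of $u$ are bounded, $r\to\rho$.

The function $u\mapsto\|P_J(u,\cdot)-P_\infty(u,\cdot)\|_{TV}$ thus tends to zero in measure on compact sets. It is asymptotically equicontinuous by (10). Hence, for each $K$,
$$\sup_{|u|\le K}\|P_J(u,\cdot)-P_\infty(u,\cdot)\|_{TV}\to0.\tag{11}$$

**2. The tails.** Let $u\ge K\ge K_0+1$. Let $\psi(X^*)$ be the conditional probability of $(u,\infty)$ given $(X^*,Y)$, so that $P_J(u,(u,\infty))=Q_u\psi$. By Lemma 4,
$$\int p_J(t)\,Q_t\psi\,dt=\int_u^\infty p_J\le Cp_J(u)/K.$$
For $t\in[u-K^{-1/2},u]$, Lemma 4 and (10) give
$$p_J(t)\ge p_J(u)/C_0,\qquad Q_t\psi\ge Q_u\psi-CK^{-1/2}-o(1).$$
Therefore, uniformly in $u\ge K$,
$$P_J(u,(u,\infty))\le\epsilon_{K,J}:=CK^{-1/2}+o(1).$$

Let $f$ vanish outside $[K,\infty)$. The pair $(u,u')$ is exchangeable and has a density. Since $0\le P_J\le I$, the Cauchy-Schwarz inequality yields
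$$\|P_Jf\|^2\le\langle f,P_Jf\rangle=2E\big[f(u)f(u')\mathbf 1_{u'>u}\big]\le2\sqrt{\epsilon_{K,J}}\,\|f\|^2.\tag{12}$$
The left tail is treated in the same way.

**3. Convergence in norm.** Let $H_J=p_J^{1/2}P_Jp_J^{-1/2}$, extended by zero to $L^2(\mathbb R)$, and define $H_\infty$ likewise. These operators have symmetric kernels. Let $\chi$ be the multiplication by $\mathbf 1_{[-K,K]}$.

By (11), Lemma 4 (part 1) and Schur's test, $\|\chi(H_J-H_\infty)\chi\|\to0$. By (12), $\limsup_J\|H_J(1-\chi)\|\to0$ as $K\to\infty$. The operator $H_\infty$ is compact, with simple eigenvalues $1,\rho,\rho^2,\dots$ by Mehler's formula, so $\|H_\infty(1-\chi)\|\to0$ as well.

Thus $\|H_J-H_\infty\|\to0$. Since $\sqrt{p_J}\to\sqrt p$ in $L^2$,
$$1-\mathrm{Gap}=\|H_J-\sqrt{p_J}\otimes\sqrt{p_J}\|\longrightarrow\rho.\qquad\square$$

## D Proof of Theorem 3

**1. The reachable paths cannot follow the noise.** For a deterministic matrix $\Omega$ of norm at most one, put
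$$U_\Omega=\sup_{\tilde z\in\mathcal K(X)}\frac{|\eta\cdot\Omega(\tilde z-z)|}{1+|\tilde z-z|}.$$
Given $(\gamma,\kappa,X)$, the vector $\eta$ is standard Gaussian, because the reparameterization is data-free.

The map $d\mapsto\Omega d/(1+|d|)$ is 1-Lipschitz with values in the unit ball. The image of $\mathcal K(X)-z$ is thus covered by at most $\Lambda$ arcs $a:[0,1]\to\mathbb R^J$ with $|a(0)|\le1$ and $|a'|\le1$. On each arc, the supremum is at most
$$V=|\eta\cdot a(0)|+\int_0^1|\eta\cdot a'(t)|\,dt.$$
Jensen's inequality gives $Ee^{tV}\le2e^{2t^2}$ for $t>0$. Summing over the arcs and optimizing in $t$,
$$E[U_\Omega\mid\gamma,\kappa,X]\le\sqrt{8\log(2\Lambda)}.$$

Take $\Omega=\operatorname{diag}\{1/(2+s_{0k})\}$ and $U=U_I+U_\Omega$. By (**A4**), $U/J^{1/8}\to0$ in $\mathbb P_\gamma$-probability, uniformly in $\gamma$. By Lemma 4 (part 3), the same holds in posterior probability.

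**2. An almost conserved quantity.** Under the posterior law, let $(\gamma,\kappa)$ and $(\gamma',\kappa')$ be conditionally independent copies given $(X,Y)$. Primes refer to the second copy, so $U'$ has the same law as $U$. With $d=z'-z=\eta-\eta'$,
$$|d|^2=d\cdot\eta-d\cdot\eta'\le(U+U')(1+|d|).$$
Hence $|d|\le1+U+U'$. From (4),
$$\sqrt\lambda\,|S(\eta)-S(\eta')|=|(\eta+\eta')\cdot\Omega d|\le(2+U+U')^2.$$
Since $\sqrt\lambda\asymp J^{1/4}$, the difference $S(\eta)-S(\eta')$ tends to zero in posterior probability. For every bounded Lipschitz function $g$, it follows that
$$E\big[\operatorname{Var}(g(S)\mid X,Y)\mid Y\big]=\tfrac12E\big[\{g(S)-g(S')\}^2\mid Y\big]\to0.\tag{13}$$

**3. Conclusion.** All moments below are conditional on $Y$. By (13),
$$\operatorname{Cov}(u,g(S))=\operatorname{Cov}\big(E[u\mid X],g(S)\big)+o(1).$$
The Cauchy-Schwarz inequality and (1) give $r\ge\operatorname{Corr}^2(u,g(S))-o(1)$, whenever the variance of $g(S)$ has a positive limit.

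By Lemma 2 (part 3) and Lemmas 3 and 4, $(u,S)$ converges in law to a Gaussian pair with $\operatorname{Var}u=2$ and $S\mid u\sim\mathcal N(\iota u,\iota)$. The squared correlation of this pair is
$$\frac{(2\iota)^2}{2(2\iota^2+\iota)}=\frac{2\iota}{1+2\iota}=\rho.$$
Take for $g$ the identity truncated at $\pm K$. Letting $J\to\infty$ and then $K\to\infty$ gives $\liminf r\ge\rho$. The bound on the gap follows from (1). □

## E Proof of Theorem 4

**1. Construction.** Choose $\delta\to0$ such that $\delta J^{1/4}\to\infty$ and $\delta\sqrt J=o(\log M)$. Draw $\theta_1$ uniformly in $[\theta-\delta,\theta]$ and put $s_{1k}=e^{2\theta_1}\mu_k$. With independent standard Gaussian variables $\zeta_k$, let
$$\tilde x_k=\Big(1+\frac1{s_k}\Big)z_k+\Big(\frac1{s_{1k}}-\frac1{s_k}\Big)^{1/2}\zeta_k.$$
Define $\omega$ by $z_k=a_k\tilde x_k+d_k\omega_k$, where $d_k\ge0$ and
$$a_k=\frac{1+s_k}{2+s_k+1/s_{1k}},\qquad d_k^2=\frac{s_k/s_{1k}-1}{2+s_k+1/s_{1k}}\le C\delta m_k.$$

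Insert $\omega$ at a uniform position $\kappa$ in a list $\boldsymbol\omega=(\omega^{(1)},\dots,\omega^{(M)})$, whose other entries are independent standard Gaussian vectors. Put $X=(\Phi,\dot B,\theta_1,\tilde x,\boldsymbol\omega)$. The map $\mathcal T$ is given by $z_k=a_k\tilde x_k+d_k\omega_k^{(\kappa)}$ and the bridges $\gamma\dot B$. In $a_k$ and $d_k$, the value of $\theta$ is projected on $[\theta_1,\theta_1+\delta]$.

For large $J$, the coefficients $a_k$ and $d_k$ are monotone in $\theta$ and lie in $[0,1]$. The $i$-th curve thus has length at most $\sum_k(|\tilde x_k|+|\omega_k^{(i)}|)$. Moreover, $|\omega_k|\le|z_k|/\sqrt{s_k}+|\zeta_k|$. By (3) and Lemma 1, $\sup_\gamma E_\gamma\Lambda\le MJ^{O(1)}$.

**2. The case $F=0$.** Condition on $(\theta,\theta_1)$. Computing covariances shows that:

- the variables $\tilde x_k-y_k$ are independent $\mathcal N(0,1+1/s_{1k})$ and are independent of $y$, so the law of $\tilde x$ given $(\theta,\theta_1,y)$ is free of $\theta$;
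- the vector $\omega$ is standard Gaussian and independent of $\tilde x$.

We now use a second-moment form of the soft covering argument of Wyner (1975). Given $\tilde x$ as well, we have $y_k-a_k\tilde x_k=d_k\omega_k^{(\kappa)}+\eta_k$. Let $D(\omega,y)$ be the density of $(\omega,y)$ with respect to the product of its marginals. Under this product, its second moment is $\prod_k(1+d_k^2)$.

The corresponding density of $(\boldsymbol\omega,y)$ is $M^{-1}\sum_iD(\omega^{(i)},y)$. Its terms are uncorrelated, so its variance is at most
$$\frac1M\prod_k(1+d_k^2)\le\frac{e^{C\delta\lambda}}M\longrightarrow0.$$
Uniformly in $\theta$, the list can thus be replaced by an independent one, with an error $o(1)$ in total variation. By Lemma 4 (part 3), this also holds under the posterior law.

Finally, $|\theta-\theta_0|$ is of posterior order $J^{-1/4}=o(\delta)$. The law of $\theta_1$ given $\theta$ is therefore close in total variation to the uniform law on $[\theta_0-\delta,\theta_0]$. Altogether, $u$ and $X$ are asymptotically independent given $Y$, in total variation.

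**3. General drift.** By Lemmas 3 and 4, the posterior law of $(\Phi,u,W)$ is within $o_P(1)$ of the product of $\nu_{\gamma_0}$ and the driftless posterior law of $(u,W)$. The variable $X$ is generated by the same kernel in both models. Hence $u$ and $X$ remain asymptotically independent, and so do two consecutive states of the chain. As the posterior moments of $u$ are bounded, $r\to0$. □
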